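\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[colorlinks,linkcolor=magenta,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\TC}{\mathcal{T}}
\newcommand{\LC}{\mathcal{L}}
\newcommand{\VC}{\mathcal{V}}

\title{\bf On the Optimal Iteration Complexity of\\ Multimarginal Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, how many Sinkhorn-type iterations are needed to approximate the multimarginal optimal transport (MOT) distance between $m$ distributions on $n$ points to accuracy $\eps$. An iteration rescales the Gibbs kernel along its axes, at any temperature, and evaluates the marginals of the result to inverse-polynomial precision. First, we prove that every deterministic algorithm needs $\Omega(m/\eps)$ iterations, for all $m\ge2$, once $n$ exceeds a polynomial in $m/\eps$. Second, when $m\ge\widetilde\Omega(\eps^{-2})$, we prove that $\widetilde\Omega(m/\eps)$ rounds remain necessary for randomized algorithms that make polynomially many queries per round and see an approximation of each entire rescaled tensor. Third, we give a deterministic \emph{proximal multimarginal Sinkhorn algorithm} that uses $\Ot(m/\eps)$ iterations and so matches both bounds. The greedy and accelerated algorithms of Lin, Ho, Cuturi and Jordan have iteration bounds $\Ot(m^3\eps^{-2})$ and $\Ot(m^2n^{1/3}\eps^{-4/3})$. For a dense cost tensor, the new algorithm finds an $\eps$-approximate plan in $\Ot(mn^m\eps^{-1})$ arithmetic operations.
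\end{abstract}

\section{Introduction}
In the multimarginal optimal transport (MOT) problem we are given distributions $r_1,\dots,r_m$ on $n$ points and a cost for each of the $n^m$ ways to pick one point from each. The goal is a joint distribution with these marginals and the least expected cost. Throughout, costs are scaled to $[0,1]$ and $\eps$ is the additive accuracy.

The standard numerical approach is Sinkhorn scaling~\cite{Cuturi,Benamou}. It uses the cost tensor $C$ through a single operation: computing the marginals of
\begin{equation}\label{eq:kernel}
B=\exp(-\lambda C)\odot(u_1\otimes\cdots\otimes u_m),\qquad \lambda\ge0,\quad u_1,\dots,u_m\in\R^n_+ .
\end{equation}
The running time is the price of this operation multiplied by the number of iterations. The price varies greatly between applications, as two examples show.

\begin{example}
A free-support Wasserstein barycenter can be read off from an MOT plan with one marginal per input measure~\cite{Agueh}. If the cost is treated as a dense tensor, evaluating the marginals of \eqref{eq:kernel} takes time proportional to $n^m$.
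\end{example}

\begin{example}
Generalized Euler flows have one marginal per time step, and their cost is a sum of pairwise terms along a cycle~\cite{Benamou}. For a cost that decomposes along a graph of fixed treewidth $w$, message passing evaluates the marginals of \eqref{eq:kernel} in $O(mn^{w+1})$ operations~\cite{AB,Fan}. Large $m$ is then feasible, and every power of $m$ in the iteration count matters.
\end{example}

We ask for the smallest possible number of iterations, over all ways of choosing the scalings and the temperatures.

\paragraph{Algorithms for the OT and MOT problems.}
For $m=2$, Sinkhorn's algorithm needs at most $\Ot(\eps^{-2})$ iterations~\cite{AWR,DGK}, and an extragradient method needs $\Ot(\eps^{-1})$~\cite{JST}. For general $m$, Lin, Ho, Cuturi and Jordan~\cite{LHCJ} gave the first near-linear time guarantee. They remarked that their techniques did not seem able to lower its factor $m^3$, and they left open whether acceleration has to cost a power of $n$. Augustino et al.~\cite{Aug} recently removed that power of $n$. Their deterministic method runs in time $\Ot(m^3n^m\eps^{-1})$, and their randomized method in time $\Ot(m^2n^m\eps^{-1})$. Table~\ref{tab} compares iteration counts. Altschuler and Boix-Adser\`a~\cite{AB} isolated marginalization as an oracle and identified costs for which it can be implemented in polynomial time. We know of no earlier lower bound for this oracle that is polynomial in $m$ and applies to all algorithms.

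\begin{table}[t]
\centering
\begin{tabular}{ll}
\toprule
Method & Iterations\\
\midrule
Greedy multimarginal Sinkhorn~\cite{LHCJ} & $\Ot(m^3\eps^{-2})$\\
Accelerated multimarginal Sinkhorn~\cite{LHCJ} & $\Ot(m^2n^{1/3}\eps^{-4/3})$\\
Accelerated alternating minimization~\cite{Tupitsa} & $\Ot(m^2n^{1/2}\eps^{-1})$\\
Box--simplex method~\cite{Aug} (matrix--vector rounds) & $\Ot(m^2\eps^{-1})$\\
Theorem~\ref{thm:upper} & $\Ot(m\eps^{-1})$\\
\midrule
Any deterministic method (Theorem~\ref{thm:det}) & $\Omega(m\eps^{-1})$\\
Any randomized parallel method (Theorem~\ref{thm:rand}) & $\widetilde\Omega(m\min\{\eps^{-1},\sqrt m\})$\\
\bottomrule
\end{tabular}
\caption{Iteration bounds for approximating the MOT distance.}\label{tab}
\end{table}

\paragraph{Packing programs and oracle lower bounds.}
Optimal transport reduces to a packing linear program (LP)~\cite{BJKS,Quanrud}, and so does MOT~\cite{Aug}. Our algorithm uses this reduction. Diakonikolas and Kornowski~\cite{DK} give nearly tight matrix--vector bounds for general packing and covering LPs, and we do not claim acceleration for packing as new. The MOT question differs in three respects. The constraint matrix is known in advance, the iterates must keep the form \eqref{eq:kernel}, and each logarithm of the number of variables costs a full factor of $m$.

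Our lower bounds follow two established patterns: resisting oracles~\cite{NY}, and hidden random structure that is exposed one layer per round~\cite{Nem,BS,Bubeck}. Rounds of counting queries have also been studied for sampling~\cite{AGR}. The new part is the construction of transport instances in which the factors $m$ and $1/\eps$ multiply.

\paragraph{Contribution:}
\begin{enumerate}
\item We prove that deterministic algorithms need $\Omega(m/\eps)$ marginal evaluations, for all $m\ge2$ and $\eps\le1/100$. There is no span or symmetry assumption, and computation between queries is unlimited.
\item We prove that when $m\ge\widetilde\Omega(\eps^{-2})$, randomization, polynomial parallelism and higher-order information together save at most logarithmic factors.
\item We give a matching deterministic algorithm. It tolerates errors of size $\mathrm{poly}(\eps/m)$, independent of $n$, so the upper and lower bounds hold for the same oracle. On dense tensors it improves the deterministic running time of~\cite{Aug} by a factor $m^2$ and the randomized one by a factor $m$, up to logarithms.
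\end{enumerate}

\paragraph{Organization.}
Section~\ref{sec:prelim} defines the oracles. Section~\ref{sec:hard} proves the two lower bounds. Section~\ref{sec:alg} presents and analyzes the algorithm. Section~\ref{sec:concl} lists what remains open.

\paragraph{Notation.}
We write $[n]=\{1,\dots,n\}$ and identify it with $\Z_n$ when convenient. For a tensor $X$ indexed by $x\in[n]^m$, its $k$th marginal is $r_k(X)$, and $\|X\|_1$ is the sum of the absolute values of its entries. The product $\odot$, ratios, $\exp$, $\log$ and the positive part $(\cdot)_+$ act entrywise. For a vector $v$ and a set $S$, we put $v(S)=\sum_{i\in S}v_i$, and $\one_S$ is the indicator of $S$. A tilde hides powers of $\log(mn/\eps)$. It never hides $\log(n^m)$.

\section{Preliminaries}\label{sec:prelim}
We state the problem, define the two oracles, and record a fact about zero--one costs that both lower bounds use.

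\subsection{Linear programming representation}
Let $m,n\ge2$, let $C\in[0,1]^{[n]^m}$, and let $r_1,\dots,r_m\in\R^n_+$ be probability vectors. A \emph{plan} is a tensor $X\ge0$ with $r_k(X)=r_k$ for all $k$. The MOT distance is
\[
\OPT=\min\{\langle C,X\rangle : X\text{ is a plan}\}.
\]
An \emph{$\eps$-estimate} is a number within $\eps$ of $\OPT$. A plan is \emph{$\eps$-approximate} if its cost is at most $\OPT+\eps$. For an unnormalized cost $C\ge0$, replace $\eps$ by $\eps/\|C\|_\infty$.

\subsection{Scaled kernels and oracles}
A tensor of the form \eqref{eq:kernel} is a \emph{scaled kernel}. An algorithm knows $r_1,\dots,r_m$ and learns about $C$ by querying scaled kernels. To make a query it names $\lambda$ and nonzero vectors $u_1,\dots,u_m$.

\begin{definition}
Let $\delta\in(0,1)$, and let $B$ be the queried kernel. A \emph{$\delta$-accurate marginal oracle} returns vectors $\hat r_1,\dots,\hat r_m$ with $\|\hat r_k-r_k(B)\|_1\le\delta\|B\|_1$ for all $k$. A \emph{$\delta$-accurate tensor oracle} returns a whole tensor $\widehat B$ with $\|\widehat B-B\|_1\le\delta\|B\|_1$.
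\end{definition}

We call such answers \emph{admissible}. As in the statistical query model~\cite{Kearns}, an algorithm must succeed however the admissible answers are chosen. The error is relative, and $\lambda$ and the $u_k$ may have any magnitude, as in a log-domain implementation. With infinite precision, a single query with rapidly decaying weights would reveal every entry of a zero--one cost.

The tensor oracle is much stronger than the marginal oracle. Its answer approximates the marginals of every order, including those that form the Hessian of the entropic dual, and it allows approximate sampling.

\subsection{Zero--one costs}
A set $E\subseteq[n]^m$ defines the cost $1-\one_E$. We call $E$ its \emph{zero set} and write $\OPT(E)$ for its MOT distance. For a query, write $u_1\otimes\cdots\otimes u_m=c\pi$, where $c>0$ and $\pi$ is a product probability distribution. To \emph{answer according to $E'$} means to return the exact answer for the cost $1-\one_{E'}$.

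\begin{lemma}\label{lem:zeroone}
Let the true zero set be $E$. The answer according to $E'$ is admissible
\begin{enumerate}
\item[(a)] for the marginal oracle, if $\|r_k(\pi\odot\one_E)-r_k(\pi\odot\one_{E'})\|_1\le\delta\pi(E)$ for all $k$;
\item[(b)] for the tensor oracle, if $\pi(E\triangle E')\le\delta\pi(E)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The two kernels differ by $c(1-e^{-\lambda})\,\pi\odot(\one_E-\one_{E'})$, and the true kernel has mass at least $c\pi(E)$.
\end{proof}

A \emph{line} in $\Z_n^k$ is a set $\{s+(u,\dots,u):u\in\Z_n\}$. The $n^{k-1}$ lines partition $\Z_n^k$. The uniform distribution on a line has uniform marginals.

\section{Computational Hardness}\label{sec:hard}
Both lower bounds rest on the same idea. A plan of zero cost has to use a chain of $T\approx1/\eps$ \emph{links}, which can only be discovered in order. Within each link, $H\approx m$ blocks of coordinates must lie on secret lines. Each secret line is hidden behind a \emph{trap}: a set of zero-cost entries that outweighs the line under the current query, but on which no plan can put much mass. A round exposes one more trap, so $TH$ rounds are needed. The two proofs differ in how they force the order of discovery.

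\subsection{Technical lemmas}
The first lemma splits a set so that given queries cannot tell the parts apart.

\begin{lemma}\label{lem:split}
Let $I\subseteq P\subseteq[n]$ and $N\ge1$. Let $\VC$ be a family of at most $3Q$ vectors $v\in\R^n_+$ with $\|v\|_\infty\le\|v\|_1/J$, where $J>6Q/\kappa^2$. Then $P$ has a partition into $N$ parts such that
\[
|v(K\cap S)-v(S)/N|\le\kappa\|v\|_1
\]
for every part $K$, every $v\in\VC$ and both $S\in\{I,P\setminus I\}$.
\end{lemma}
\begin{proof}
Assign points to parts independently and uniformly. The variance of $v(K\cap S)$ is at most $\|v\|_2^2/N\le\|v\|_1^2/(JN)$. By Chebyshev's inequality, each of the at most $6QN$ conditions fails with probability at most $1/(JN\kappa^2)$. These probabilities sum to less than one.
\end{proof}

The second lemma shows that a random trap hides a random line from any fixed product distribution, however concentrated it is.

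\begin{lemma}\label{lem:trap}
Let $\pi$ be a product distribution on $\Z_n^{2k}$ and let $\gamma\in(0,1)$. Choose a line $\Lambda\subseteq\Z_n^{2k}$ and a point $d\in\Z_n^k$ uniformly and independently. Put $D=\{\omega\in\Z_n^{2k}:\omega_i=d_i\text{ for some }i\le k\}$. Then
\[
\mathbb P\big(\pi(\Lambda)>\gamma\,\pi(D)\big)\le 2n^22^{-k}/\gamma .
\]
\end{lemma}
\begin{proof}
Write $\Lambda=\{s+(u,\dots,u)\}$ with $s$ uniform. For fixed $u$, the point $\omega=s+(u,\dots,u)$ is uniform and independent of $d$. By symmetry, each of the independent events $\pi_i(\omega_i)>\pi_i(d_i)$, $i\le k$, has probability at most $1/2$. If one of them fails, then $\prod_{i\le k}\pi_i(\omega_i)\le\max_{i\le k}\pi_i(d_i)\le\pi(D)$.

The product $\prod_{i>k}\pi_i(\omega_i)$ has mean $n^{-k}$, so it exceeds $\gamma/n$ with probability at most $n^{1-k}/\gamma$. Hence $\pi(\omega)\le\gamma\pi(D)/n$, except with probability $2^{-k}+n^{1-k}/\gamma$. A union bound over the $n$ values of $u$ finishes the proof.
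\end{proof}

\subsection{Main results}
We begin with deterministic algorithms.

\begin{theorem}\label{thm:det}
Let $m\ge2$, $0<\eps\le1/100$ and $\delta\in(0,1)$. There is $n_0\le(m/(\eps\delta))^{O(1)}$ such that the following holds for all $n\ge n_0$. Every deterministic algorithm that computes an $\eps$-estimate from a $\delta$-accurate marginal oracle makes more than $m/(1800\eps)$ queries in the worst case.
\end{theorem}

\begin{proof}
Put $T=\lfloor1/(100\eps)\rfloor$, $H=\max\{1,\lfloor(m-4)/3\rfloor\}$ and $Q=TH\ge m/(1800\eps)$. Let
\[
\kappa=\frac{\delta}{400TQ},\quad J=\Big\lceil\frac{7Q}{\kappa^2}\Big\rceil,\quad n_0=200TQJ,\quad \mu=\frac1{21T},\quad N_t=8T-2(t-1).
\]
Thus $6T<N_t\le8T$ for $t\in[T]$. The marginals $r_1$ and $r_2$ put mass $(1-\mu)/n$ on every point. In addition, $r_1$ puts mass $\mu$ on the point $1$, and $r_2$ puts mass $\mu$ on the point $2$. The other marginals are uniform.

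Suppose an algorithm makes at most $Q$ queries, and pad it to make exactly $Q$. We answer them and then exhibit zero sets $E^+$ and $E^-$, for each of which all answers are admissible, with
\begin{equation}\label{eq:gap}
\OPT(E^+)=0,\qquad \OPT(E^-)\ge\mu/2>2\eps .
\end{equation}
This proves the theorem. We first assume $m\ge7$ and write an index as $(i,j,g,\omega_1,\dots,\omega_H)$, where $i,j\in[n]$, $g\in\Z_n^2$ and $\omega_h\in\Z_n^3$. The cost ignores any leftover coordinates.

\paragraph{The adversary.}
We maintain a \emph{pool} $P$, initially $\{3,\dots,n\}$, a symmetric zero--one matrix $M$, initially the identity, and a family $\VC$, initially $\{\one_{[n]}\}$. Let $K_0^1=\{1\}$ and $K_0^2=\{2\}$. The \emph{current zero set} consists of all indices with $M_{ij}=1$, together with the traps and links created so far.

The queries are divided into $T$ phases of length $H$. At the start of phase $t$, put
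\[
R_t=(F\times P)\cup(P\times F),\qquad\text{where } F=K^1_{t-1}\cup K^2_{t-1}.
\]
Also choose a line $\Gamma_t\subseteq\Z_n^2$ such that $\pi(g\in\Gamma_t)\le Q/n$ for every earlier query $\pi$. Such a line exists by averaging. The $h$th query $\pi$ of the phase, whose first two factors we call $a$ and $b$, is handled as follows.
\begin{enumerate}
\item Let $a^*$ be the $J$th largest value of $a$ on $P$, and put $\tilde a=\min\{a,a^*\}\odot\one_P$. Define $\tilde b$ in the same way, and add both vectors to $\VC$. Both satisfy $\|v\|_\infty\le\|v\|_1/J$. Let $I$ be the set of points of $P$ at which $\tilde a\ne a$ or $\tilde b\ne b$, so that $|I|\le2J$.
\item Split $P$ into $N_t$ parts by Lemma~\ref{lem:split}. Overwrite $M$ on $P\times P$ so that $M_{ij}=1$ exactly when $i$ and $j$ share a part. Then remove $I$ from the pool and from the parts, and call its points \emph{frozen}.
\item Let $d_{t,h}$ be a most likely value, under $\pi$, of the first coordinate of $\omega_h$. Let $\Lambda_{t,h}$ be a least likely line for $\omega_h$. Create the trap
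\[
\TC_{t,h}=\{(i,j)\in R_t,\ g\in\Gamma_t,\ \omega_{h'}\in\Lambda_{t,h'}\text{ for }h'<h,\ (\omega_h)_1=d_{t,h}\}.
\]
\item Answer according to the current zero set.
\end{enumerate}
At the end of phase $t<T$, name two of the current parts $K_t^1$ and $K_t^2$ and remove them from the pool. For $t=T$, let $K_T^1=K_T^2$ be a single part. In either case create the link
\[
\LC_t=\{(i,j)\in(K^1_{t-1}\times K^1_t)\cup(K^2_t\times K^2_{t-1}),\ g\in\Gamma_t,\ \omega_h\in\Lambda_{t,h}\text{ for all }h\}.
\]
Let $E^+$ be the final zero set, and let $E^-$ be the zero set just before $\LC_T$ is created.

Since $\one_{[n]}\in\VC$, after Step 2 the size of every part is within $\kappa n$ of $|P|/N_t$. The named parts therefore take at most $n/3+2T\kappa n$ points from the pool, and at most $2JQ\le n/100$ points are frozen. So the pool always has at least $n/2\ge J$ points, and every part has at least $n/(16T)-\kappa n\ge n/(20T)$ points.

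\paragraph{The answers are admissible.}
Fix query $h$ of phase $t$, and let $E\in\{E^+,E^-\}$. Let $P'$ and $M'$ be the pool and the matrix after Step 2 of this query, and let $M^\infty$ be the final matrix. The difference $M^\infty-M'$ is supported on $P'\times P'$, and on $P'$ we have $a=\tilde a$ and $b=\tilde b$. We claim that
\begin{equation}\label{eq:stable}
\|(M^\infty-M')v\|_\infty\le12Q\kappa\|v\|_1\qquad\text{for }v\in\{\tilde a,\tilde b\}.
\end{equation}
Consider a later overwrite. The old and new partitions of the pool have the same number of parts. The $v$-weights of the old parts are within $\kappa\|v\|_1$ of a common value, and hence so is their mean. The weights of the new parts are within $2\kappa\|v\|_1$ of that mean. Thus any old part and any new part differ in weight by at most $4\kappa\|v\|_1$, which bounds the change in each entry of $Mv$. There are at most $Q$ later overwrites, so \eqref{eq:stable} holds with a factor of three to spare.

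Put $Z=\|\tilde a\|_1\|\tilde b\|_1$. For $i$ in the support of $\tilde a$, Step 2 gives $(M'\tilde b)_i\ge(1/(8T)-2\kappa)\|\tilde b\|_1$. Together with \eqref{eq:stable}, this yields
\begin{equation}\label{eq:mass}
\pi(E)\ge\tilde a^\top M^\infty\tilde b\ge\Big(\frac1{8T}-14Q\kappa\Big)Z\ge\frac Z{16T}.
\end{equation}

We pass from the zero set used in the answer to $E$ in three moves. For each move we bound the $\ell_1$-change in any marginal of the restriction of $\pi$ to the set.
\begin{itemize}
\item \emph{Replace $M'$ by $M^\infty$.} Every index in an existing trap or link has $i\notin P'$ or $j\notin P'$, so the indicator changes by exactly $(M^\infty-M')_{ij}$. By \eqref{eq:stable} and symmetry, each of the first two marginals changes by at most $12Q\kappa Z$. Any other marginal changes by the corresponding factor of $\pi$ times the change in total mass, so it obeys the same bound.
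\item \emph{Add the remaining traps of phase $t$, and its link if $E$ has it.} All these indices satisfy $(i,j)\in R_t$, $g\in\Gamma_t$ and $\omega_{h'}\in\Lambda_{t,h'}$ for $h'\le h$. The line $\Lambda_{t,h}$ has probability at most $n^{-2}$, while the value $d_{t,h}$ has probability at least $n^{-1}$. As $\pi$ is a product, the added mass is at most $\pi(\TC_{t,h})/n\le\pi(E)/n$.
\item \emph{Add the traps and links of phases $t'>t$.} They satisfy $i,j\in P'$ and $g\in\Gamma_{t'}$. The added mass is at most $ZTQ/n$.
\end{itemize}
By \eqref{eq:mass}, the total change is at most $(192TQ\kappa+1/n+16T^2Q/n)\,\pi(E)\le\delta\pi(E)$. Lemma~\ref{lem:zeroone}(a) now applies.

\paragraph{Proof of Eq.~\eqref{eq:gap}:}
Consider the chain of disjoint sets
\[
\{1\}=K_0^1,\ K_1^1,\ \dots,\ K_T^1=K_T^2,\ \dots,\ K_1^2,\ K_0^2=\{2\}.
\]
For each consecutive pair $K,K'$, spread mass $\mu$ uniformly over $(i,j)\in K\times K'$. Make the other blocks uniform on the lines of the corresponding link. A point of an interior set is used equally in the first two marginals, to the extent of at most $20T\mu/n\le(1-\mu)/n$. The rest of the mass can therefore be put on the diagonal $i=j$, where $M_{ii}=1$, with the other coordinates uniform. This shows that $\OPT(E^+)=0$.

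Now let $S=\bigcup_{t<T}K_t^1$. Since $r_1(S)-r_2(S)=\mu$, every plan has mass at least $\mu$ on $\{i\in S,\ j\notin S\}$. No link of $E^-$ meets this set. Moreover, $M^\infty_{ij}=1$ is possible there only if $j$ is frozen, because each named part was disconnected from the rest of the pool when it left. In any plan, the frozen values of $j$ carry mass at most $2JQ/n$, and the traps carry mass at most $Q/n$. Hence $\OPT(E^-)\ge\mu-3JQ/n\ge\mu/2$.

\paragraph{The case $m\le6$.}
Here $H=1$. We use no traps or links, so the cost depends only on $(i,j)$, and we build the chain into $M$ instead. In Step 2 of phase $t$, list $K^1_{t-1}$, the $N_t$ parts and $K^2_{t-1}$ in this order. Let $U$ be their union. Overwrite $M$ on $U\times U$ so that $M_{ij}=1$ exactly when $i$ and $j$ lie in equal or consecutive sets of the list. After removing $I$, name the first part $K_t^1$ and the last part $K_t^2$, also when $t=T$.

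The final matrix defines $E^+$. To define $E^-$, number the parts of the last phase from $1$ to $N_T\ge8$, without their frozen points, and make one more symmetric overwrite. Set the blocks $(4,5)$, $(2,2)$ and $(7,7)$ to zero, and set the blocks $(2,4)$ and $(5,7)$ to one.

Every overwrite after a given query is again supported on $P'\times P'$. In each row it exchanges at most three old parts for equally many parts, with weights differing by at most $4\kappa\|v\|_1$ per exchange. So \eqref{eq:stable}, \eqref{eq:mass} and admissibility follow as before. The named sets and the last parts form a chain from $\{1\}$ to $\{2\}$, and the plan above has zero cost for $E^+$. For $E^-$, let $S$ be the union of the chain from $\{1\}$ up to part $4$. Again $M_{ij}=1$ with $i\in S$ and $j\notin S$ forces $j$ to be frozen, and \eqref{eq:gap} follows.
\end{proof}

This adversary needs to predict the queries. When there are many marginals, we can replace it by a fixed distribution over instances and allow a far stronger oracle. A \emph{round} is a batch of queries, all chosen before any of them is answered.

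\begin{theorem}\label{thm:rand}
Let $m\ge2$, $n=m^2$, $\eps,\delta\in(0,1)$, $Q\ge1$ and $k=\lceil\log_2(48m^4Q/\delta)\rceil$. Suppose a randomized algorithm makes at most $Q$ queries to a $\delta$-accurate tensor oracle and, on every instance, returns an $\eps$-estimate with probability at least $2/3$. Then its worst-case number of rounds is at least $TH$, where
\[
T=\Big\lfloor\min\Big\{\frac1{9\eps},\ \frac1{32}\sqrt{\frac mk}\Big\}\Big\rfloor,\qquad H=\Big\lfloor\frac m{4k}\Big\rfloor .
\]
\end{theorem}

\begin{proof}
We may assume $T\ge1$. Put $p=\lfloor m/4\rfloor\ge m/8$ and $\tau=1/(8T)$, so that $\tau^2p/2\ge k$.

\paragraph{The instances.}
We use two groups of $p$ \emph{signal} coordinates, and $H$ blocks $\omega_1,\dots,\omega_H\in\Z_n^{2k}$. The cost ignores the other coordinates. All coordinates except the signal coordinates have uniform marginals.

A signal coordinate takes values $(t,\pm1)$ with a \emph{tag} $t\in[T+1]$. Odd tags are used in the first group and even tags in the second. The value $(1,+1)$ and all values with tags $2,\dots,T$ have mass $1/T$. The two values with tag $T+1$ have mass $1/(2T)$. All remaining points of $[n]$ have mass zero.

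For $t\in[T]$, \emph{layer $t$} is the set of indices in which all of one group has tag $t$ and all of the other has tag $t+1$. We denote the signs in these two groups by $\sigma,\sigma'\in\{\pm1\}^p$, respectively. The layers are disjoint.

Let $s_1=(1,\dots,1)$ and $s_{T+1}=0$, and draw $s_2,\dots,s_T$ uniformly from $\{\pm1\}^p$. For $t\in[T]$ and $h\in[H]$, draw $(\Lambda_{t,h},D_{t,h})$ as in Lemma~\ref{lem:trap}. All draws are independent. Define the following subsets of layer $t$:
\begin{align*}
\mathcal B_t&=\{\langle s_t,\sigma\rangle\le\tau p,\ \langle s_{t+1},\sigma'\rangle\le\tau p\},\\
\TC_{t,h}&=\{\sigma=s_t,\ \omega_{h'}\in\Lambda_{t,h'}\text{ for }h'<h,\ \omega_h\in D_{t,h}\},\\
\LC_t&=\{\sigma=s_t,\ \sigma'=-s_{t+1},\ \omega_h\in\Lambda_{t,h}\text{ for all }h\}.
\end{align*}
The condition on $\sigma'$ is dropped in $\LC_T$. Let $E^+$ be the union of all these sets, and let $E^-$ be the union of all but $\LC_T$.

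\paragraph{The two values.}
Spreading mass $1/T$ uniformly over each $\LC_t$ gives a plan, so $\OPT(E^+)=0$.

To bound $\OPT(E^-)$, give the value $(t,\pm1)$ of the $i$th coordinate of a group the score $\pm(s_t)_i/p$. Let $f\le2$ be the total score of an index. Only tag $1$ contributes to the mean, so $f$ has mean $1/T$ under every plan. We have $f\le2\tau$ on each $\mathcal B_t$, and $f=0$ on $\LC_t$ for $t<T$. The traps carry total mass at most $THk/n\le1/(8T)$. Therefore
\[
\frac1T\le2\tau+\frac2{8T}+2\,\OPT(E^-),\qquad\text{and so}\qquad\OPT(E^-)\ge\frac1{4T}>2\eps .
\]

\paragraph{The instances are indistinguishable.}
Suppose the algorithm uses at most $TH$ rounds. Label them by the pairs $(t,h)$ in lexicographic order. Let $V_t$ be the union of all layers after $t$ and the part of layer $t$ where $\langle s_t,\sigma\rangle\le\tau p$. Put
\[
E_{t,h}=(\text{the part of }E^+\text{ in layers before }t)\ \cup\ \TC_{t,1}\cup\dots\cup\TC_{t,h}\ \cup\ V_t .
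\]
Run the algorithm, answering round $(t,h)$ according to $E_{t,h}$, and stop it after $Q$ queries. The sets used before round $(t,h)$ do not involve $s_{t+1},\dots,s_T$ or $(\Lambda_{t,h},D_{t,h})$. These variables therefore keep their original law when we condition on $s_t$ and on a query $\pi$ of that round. Put $\gamma=\delta/3$. The next two estimates hold simultaneously for $E=E^+$ and $E=E^-$.

First, $E_{t,h}\setminus E\subseteq V_t\setminus\bigcup_{t'}\mathcal B_{t'}$. By Hoeffding's inequality, a given point of $V_t$ lies in the latter set with probability at most $2e^{-\tau^2p/2}\le2e^{-k}$. By Markov's inequality,
\[
\pi(E_{t,h}\setminus E)\le\gamma\,\pi(V_t)
\]
except with probability $2e^{-k}/\gamma$.

Second, every index in $E\setminus E_{t,h}$ lies in layer $t$ and satisfies $\sigma=s_t$ and $\omega_{h'}\in\Lambda_{t,h'}$ for all $h'\le h$. Since $\pi$ is a product, Lemma~\ref{lem:trap} applied to block $h$ gives
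\[
\pi(E\setminus E_{t,h})\le\gamma\,\pi(\TC_{t,h})
\]
except with probability $2n^22^{-k}/\gamma$.

When both estimates hold, $\pi(E\triangle E_{t,h})\le2\gamma\pi(E_{t,h})\le\frac{2\gamma}{1-\gamma}\pi(E)\le\delta\pi(E)$. The answer is then admissible by Lemma~\ref{lem:zeroone}(b). The failure probability for one query is at most $12m^42^{-k}/\delta\le1/(4Q)$.

Let the actual oracle give these answers while they are admissible, and exact answers afterwards. With probability at least $3/4$, the runs on $E^+$ and $E^-$ coincide, and then at most one of the two outputs is correct. The average success probability is thus at most $5/8<2/3$, a contradiction.
\end{proof}

\subsection{Discussion}
Theorem~\ref{thm:det} covers greedy and cyclic update rules, momentum, line search and annealing, as long as the method tolerates inverse-polynomial errors. If $Q$ and $1/\delta$ are polynomial in $m/\eps$, then $k=O(\log(m/\eps))$. Theorem~\ref{thm:rand} then gives $\widetilde\Omega(m/\eps)$ rounds for $\eps\le1/9$ and $m\ge\widetilde\Omega(\eps^{-2})$. This also covers Newton-type and stochastic methods.

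Some condition on $m$ is unavoidable in the second theorem, because $n^m$ queries read a zero--one tensor in a single round. Both theorems concern access to $C$ through scaled kernels. They do not limit algorithms that exploit an explicit formula for the cost in other ways.

\section{Proximal Multimarginal Sinkhorn Algorithm}\label{sec:alg}
We now match the lower bounds. The outer loop is a Bregman proximal point method~\cite{Eckstein} for the packing form of MOT, with the entropy on both the primal and the dual side. (Entropic proximal steps for OT appear in~\cite{Xie}.) The inner loop is mirror descent, analyzed through relative smoothness~\cite{BBT,LFN}. The key fact is that its condition number is $O(\log(m/\eps))$, although each entry of the tensor appears in $m$ constraints.

\subsection{Algorithmic procedure}
Discard all support points of mass zero. Index the others by pairs $j=(k,i)$, put $\rho_j=[r_k]_i$, and write $j\in x$ if $x_k=i$. Define the \emph{load} of a tensor, a weighted norm, and the \emph{price} of an index by
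\[
\ell_j(X)=\frac{[r_k(X)]_i}{\rho_j},\qquad\|v\|_\rho=\sum_j\rho_j|v_j|,\qquad z^\oplus_x=\sum_{j\in x}z_j .
\]
Then $\sum_j\rho_j=m$, $\|\ell(X)\|_\rho\le m\|X\|_1$ and $\langle z^\oplus,X\rangle=\sum_j\rho_jz_j\ell_j(X)$. We write $\hat\ell$ for the loads computed from an oracle answer. Put $W=1-C$, and for $\eps\in(0,1)$ set
\[
\zeta=\frac\eps{8m},\quad G=2+2\log\frac1\zeta,\quad S=\lceil8G(G+1)\rceil,\quad T=\Big\lceil\frac{8(m\log n+G)}\eps\Big\rceil .
\]
We will use that $\zeta\le1/16$, $8m\le1/\zeta$, $2\le G\le1/\zeta$ and $1+\log(G/\zeta)\le G$.

\begin{algorithm}[t]
\caption{\textsc{ProxMultiSinkhorn}$(C,\{r_k\}_{k\in[m]},\eps)$}\label{alg}
\begin{algorithmic}
\STATE \textbf{Initialization:} $\bar X^0=r_1\otimes\cdots\otimes r_m$ and $z^0_j=\zeta$ for all $j$.
\FOR{$t=1$ to $T$}
\STATE \textbf{Step 1.} Start from $z=z^{t-1}$. Repeat $S$ times: query $\bar X^{t-1}\odot\exp(W-z^\oplus)$, and replace each $z_j$ by the point of $[\zeta,G]$ nearest to
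\[
z_j\exp\Big(\frac{\hat\ell_j-1-\log(z_j/z_j^{t-1})}{G+1}\Big).
\]
\STATE \textbf{Step 2.} Set $z^t=z$ and $X^t=\bar X^{t-1}\odot\exp(W-(z^t)^\oplus)$.
\STATE \textbf{Step 3.} Query $X^t$. Set $y^t_j=\log\max\{1,\hat\ell_j/G\}$ and $\bar X^t=X^t\odot\exp(-(y^t)^\oplus)$.
\ENDFOR
\STATE \textbf{Output:} $1-v$, where $v=\frac1T\sum_{t=1}^T\langle\rho,z^t\rangle$, and $\widetilde X=\frac1T\sum_{t=1}^TX^t$.
\end{algorithmic}
\end{algorithm}

\paragraph{Comments on algorithmic scheme.}
Every tensor queried in iteration $t$ of Algorithm~\ref{alg} is a scaled kernel with $\lambda=t$, so only its $mn$ scaling factors are stored. The prices are positive, and hence no load grows by more than a factor $e$ in one iteration. Step 3 stops oracle errors from accumulating in the loads.

\paragraph{Rounding scheme.}
For $X\ge0$ and $c>0$, define
\[
\mathrm{Trim}_c(X)_x=X_x\prod_{j\in x}\min\{1,c/\ell_j(X)\}.
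\]
Since $1-\prod_j\theta_j\le\sum_j(1-\theta_j)$ for $\theta_j\in[0,1]$, we have
\begin{equation}\label{eq:trim}
\ell(\mathrm{Trim}_c(X))\le c,\qquad\|X-\mathrm{Trim}_c(X)\|_1\le\|(\ell(X)-c)_+\|_\rho .
\end{equation}
Take $c=1+G/T$ and $Y=\mathrm{Trim}_c(\widetilde X)/c$. The deficits $d_k=r_k-r_k(Y)$ are nonnegative and have the common mass $\theta=1-\|Y\|_1$. As in~\cite{AWR,LHCJ}, we complete $Y$ to the plan
\begin{equation}\label{eq:round}
\widehat X=Y+\theta^{1-m}d_1\otimes\cdots\otimes d_m,
\end{equation}
with $\widehat X=Y$ if $\theta=0$. Rounding takes $2T$ exact marginal evaluations. It is not needed for the estimate $1-v$.

\subsection{Technical lemmas}
Assume from now on that the marginal oracle has accuracy $\delta\le\zeta^{16}$. Write
\[
D(z',z)=\sum_j\rho_j\Big(z'_j\log\frac{z'_j}{z_j}-z'_j+z_j\Big).
\]
By \emph{the box} we mean the set of vectors with all entries in $[\zeta,G]$. The first lemma describes an exact proximal step.

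\begin{lemma}\label{lem:prox}
Let $X\ge0$ satisfy $\ell(X)\le G$, and let $\bar z$ lie in the box. Put $X(z)=X\odot\exp(W-z^\oplus)$ and
\[
\Psi(z)=\|X(z)\|_1+\sum_j\rho_jz_j\log(z_j/\bar z_j).
\]
Then, for all $z,z'$ in the box,
\begin{equation}\label{eq:rel}
D(z',z)\le\Psi(z')-\Psi(z)-\langle\nabla\Psi(z),z'-z\rangle\le(G+1)D(z',z).
\end{equation}
Moreover, if $z^\circ$ minimizes $\Psi$ over the box and $\ell^\circ=\ell(X(z^\circ))$, then for every $j$,
\begin{equation}\label{eq:kkt}
\ell_j^\circ\le1+\log(z_j^\circ/\bar z_j)\le G,\qquad z_j^\circ(\ell_j^\circ-1)\ge z_j^\circ-\bar z_j-\zeta .
\end{equation}
\end{lemma}
\begin{proof}
By the Cauchy--Schwarz inequality, $(h^\oplus_x)^2\le z^\oplus_x\sum_{j\in x}h_j^2/z_j$ for every vector $h$. Also $W\le1$, and $se^{1-s}\le1$ for all $s$. So the second derivative of $\|X(z)\|_1$ in direction $h$ satisfies
\[
0\le\sum_xX_xe^{W_x-z^\oplus_x}(h^\oplus_x)^2\le\sum_xX_x\sum_{j\in x}\frac{h_j^2}{z_j}\le G\sum_j\frac{\rho_jh_j^2}{z_j}.
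\]
The other term of $\Psi$ has second derivative $\sum_j\rho_jh_j^2/z_j$ and Bregman divergence $D$. Integrating along the segment from $z$ to $z'$ gives \eqref{eq:rel}.

At $z^\circ$ we have $\partial_j\Psi=\rho_jg_j$, where $g_j=1+\log(z_j^\circ/\bar z_j)-\ell_j^\circ$. Optimality gives $g_j\ge0$ if $z_j^\circ<G$, and $g_j\le0$ if $z_j^\circ>\zeta$. If $z_j^\circ=G$, then $\ell_j^\circ\le Ge^{1-G}\le1$, so $g_j\ge0$ in this case too. This proves the first part of \eqref{eq:kkt}.

If $z_j^\circ>\zeta$, then $g_j=0$, and so $z_j^\circ(\ell_j^\circ-1)=z_j^\circ\log(z_j^\circ/\bar z_j)\ge z_j^\circ-\bar z_j$. If $z_j^\circ=\zeta$, then $z_j^\circ(\ell_j^\circ-1)\ge-\zeta$ and $z_j^\circ\le\bar z_j$. The second part follows in both cases.
\end{proof}

The second lemma shows that the computed iterates satisfy \eqref{eq:kkt} up to a small error.

\begin{lemma}\label{lem:step}
For every $t\in[T]$, we have $\|\bar X^t\|_1\le G+1$, $\langle\rho,y^t\rangle\le\zeta$, and
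\begin{align}
\big\|\big(\ell(X^t)-1-\log(z^t/z^{t-1})\big)_+\big\|_\rho&\le\zeta,\label{eq:load}\\
\langle(z^t)^\oplus,X^t\rangle-\langle\rho,z^t\rangle&\ge\langle\rho,z^t-z^{t-1}\rangle-(m+1)\zeta.\label{eq:slack}
\end{align}
\end{lemma}
\begin{proof}
We also prove, by induction on $t$, that
\begin{equation}\label{eq:inv}
\|(\ell(\bar X^t)-G)_+\|_\rho\le\zeta^{14}.
\end{equation}
This holds for $t=0$, and by \eqref{eq:trim} it implies $\|\bar X^t\|_1\le G+1$. Assume it for $t-1$. We apply Lemma~\ref{lem:prox} with $X=\mathrm{Trim}_G(\bar X^{t-1})$ and $\bar z=z^{t-1}$, noting that $\|X-\bar X^{t-1}\|_1\le\zeta^{14}$.

Every tensor queried in iteration $t$ has mass at most $e(G+1)\le6G$. Its loads are therefore reported with error at most $6mG\delta\le\zeta^{14}$ in $\|\cdot\|_\rho$. For a query of Step 1 at the point $z$, it follows that
\[
\|\hat\ell-\ell(X(z))\|_\rho\le(1+em)\zeta^{14}\le4m\zeta^{14}.
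\]
So the vector $\hat g$ with $\hat g_j=\rho_j(1+\log(z_j/\bar z_j)-\hat\ell_j)$ satisfies $\|\hat g-\nabla\Psi(z)\|_1\le4m\zeta^{14}$.

The updated point $z^+$ minimizes $\langle\hat g,\cdot\rangle+(G+1)D(\cdot,z)$ over the box. Its optimality condition reads
\[
\langle\hat g,z^+-z^\circ\rangle\le(G+1)\big(D(z^\circ,z)-D(z^\circ,z^+)-D(z^+,z)\big).
\]
On the other hand, the two inequalities in \eqref{eq:rel} give
\[
0\le\Psi(z^+)-\Psi(z^\circ)\le\langle\nabla\Psi(z),z^+-z^\circ\rangle+(G+1)D(z^+,z)-D(z^\circ,z).
\]
Since $\|z^+-z^\circ\|_\infty\le G$, we obtain $(G+1)D(z^\circ,z^+)\le G\,D(z^\circ,z)+4mG\zeta^{14}$. Initially $D(z^\circ,\bar z)\le mG^2$. After $S$ updates, therefore,
\[
D(z^\circ,z^t)\le e^{-8G}mG^2+4mG\zeta^{14}\le\zeta^{12}.
\]
On the box, $D(z',z)\ge\sum_j\rho_j(z'_j-z_j)^2/(2G)\ge\|z'-z\|_\rho^2/(2mG)$. Hence
\[
\|z^t-z^\circ\|_\rho\le\zeta^5,\qquad\|\log z^t-\log z^\circ\|_\rho\le\zeta^4 .
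\]
Furthermore, $\|X(z^t)-X(z^\circ)\|_1\le e\sum_xX_x\sum_{j\in x}|z^t_j-z^\circ_j|\le eG\zeta^5$. This gives
\[
\|\ell(X^t)-\ell^\circ\|_\rho\le em(G\zeta^5+\zeta^{14})\le\zeta^3 .
\]

Now \eqref{eq:load} follows from the first part of \eqref{eq:kkt}. The second part, summed with weights $\rho_j$, says that $\sum_j\rho_jz_j^\circ(\ell_j^\circ-2)\ge-\langle\rho,\bar z\rangle-m\zeta$. Replacing $(z^\circ,\ell^\circ)$ by $(z^t,\ell(X^t))$ changes the left side by at most $G\zeta^3+G\zeta^5\le\zeta$. This proves \eqref{eq:slack}.

Finally, consider Step 3. We have
\[
\ell_j(\bar X^t)\le\ell_j(X^t)e^{-y^t_j}\le G+|\ell_j(X^t)-\hat\ell_j|,
\]
which proves \eqref{eq:inv}. By \eqref{eq:load}, $\|(\ell(X^t)-G)_+\|_\rho\le\zeta$. Therefore $\langle\rho,y^t\rangle\le\|(\hat\ell-G)_+\|_\rho/G\le(\zeta+\zeta^{14})/G\le\zeta$.
\end{proof}

\subsection{Main results}

\begin{theorem}\label{thm:upper}
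Let $\eps\in(0,1)$ and $\delta\le(\eps/(8m))^{16}$. Algorithm~\ref{alg} makes
\[
O\Big(\frac{m\log n+\log(m/\eps)}{\eps}\,\log^2\frac m\eps\Big)
\]
queries to a $\delta$-accurate marginal oracle. Its output $1-v$ is an $\eps$-estimate, and the tensor $\widehat X$ in \eqref{eq:round} is an $\eps$-approximate plan.
\end{theorem}
\begin{proof}
The number of queries is $T(S+1)$. Let $X^\star$ be an optimal plan, and put $w^\star=\langle W,X^\star\rangle=1-\OPT$. We claim that
\begin{equation}\label{eq:sandwich}
w^\star-\frac\eps4\le v\le\langle W,\widehat X\rangle+\frac\eps2 .
\end{equation}
Both assertions follow from this, because $\langle W,\widehat X\rangle=1-\langle C,\widehat X\rangle\le w^\star$.

\paragraph{Proof of Eq.~\eqref{eq:sandwich}:}
The updates give $\log\bar X^T-\log\bar X^0=TW-\sum_t(z^t+y^t)^\oplus$. Take the inner product with $X^\star$, all of whose loads equal one. The quantity $-\langle X^\star,\log\bar X^0\rangle$ is the sum of the entropies of the marginals, so it is at most $m\log n$. By Lemma~\ref{lem:step},
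\[
T(w^\star-v-\zeta)\le\log(G+1)+m\log n\le T\eps/8 .
\]
This proves the left inequality.

For the right inequality, we use $a\log(a/b)\ge a-b$ and $\bar X^t\le X^t$ to get
\[
\sum_{t=1}^T\langle W-(z^t)^\oplus,X^t\rangle=\sum_{t=1}^T\Big\langle X^t,\log\frac{X^t}{\bar X^{t-1}}\Big\rangle\ge\sum_{t=1}^T\big(\|X^t\|_1-\|\bar X^{t-1}\|_1\big)\ge-1 .
\]
Add \eqref{eq:slack} for all $t$. Since $z^T\ge z^0$, we find
\[
v\le\langle W,\widetilde X\rangle+1/T+(m+1)\zeta .
\]
Next, average \eqref{eq:load} over $t$. The logarithms telescope to at most $G$, so convexity gives $\|(\ell(\widetilde X)-c)_+\|_\rho\le\zeta$ for $c=1+G/T$. By \eqref{eq:trim}, and since $Y\le\widehat X$ and $0\le W\le1$,
\[
\langle W,\widetilde X\rangle\le c\,\langle W,Y\rangle+\zeta\le\langle W,\widehat X\rangle+G/T+\zeta .
\]
It remains to note that $(G+1)/T\le\eps/4$ and $(m+2)\zeta\le\eps/4$.
\end{proof}

Theorems~\ref{thm:det} and~\ref{thm:upper} together determine the iteration complexity.

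\begin{corollary}
Fix $a\ge16$. Let $m\ge2$, $\eps\le1/100$ and $\delta=(\eps/(8m))^a$, and let $n$ be at least a sufficiently large polynomial in $m/\eps$. Then the deterministic complexity of computing an $\eps$-estimate from a $\delta$-accurate marginal oracle is $\widetilde\Theta(m/\eps)$ queries.
\end{corollary}

We also obtain running times. As is usual for Sinkhorn methods, $\exp$ and $\log$ count as arithmetic operations.

\begin{corollary}
An $\eps$-approximate plan can be computed deterministically in $\Ot(mn^m\eps^{-1})$ arithmetic operations. If $C$ is a sum of pairwise terms on a graph with a given tree decomposition of fixed width $w$, then $\Ot(m^2n^{w+1}\eps^{-1})$ operations suffice. In that case the plan is returned as a sum of $T$ scaled kernels and one rank-one tensor.
\end{corollary}
\begin{proof}
A dense scaled kernel can be formed in $O(n+n^2+\dots+n^m)=O(n^m)$ operations by adding one factor at a time. To get all its marginals, compute the last marginal, sum out the last index, and repeat. This again takes $O(n^m)$ operations. In the graphical case, junction-tree message passing gives all marginals in $O(mn^{w+1})$ operations~\cite{AB,Fan}. In both cases, apply Theorem~\ref{thm:upper} with exact answers and then round.
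\end{proof}

\section{Conclusion}\label{sec:concl}
Approximating the MOT distance deterministically through scaled kernels takes $\widetilde\Theta(m/\eps)$ iterations. The factor $m^3$ of the greedy analysis can be lowered to $m$ and no further, and the rate $1/\eps$ costs no power of $n$. With $\widetilde\Omega(\eps^{-2})$ or more marginals, the same bound holds for randomized, parallel and higher-order methods.

Three questions remain. First, our bounds for randomized algorithms do not match when $m$ is much smaller than $\eps^{-2}$. In particular, we do not know whether $\mathrm{poly}(m,\log(n/\eps))$ rounds of polynomially many queries suffice. Second, a gap of three logarithms remains for deterministic algorithms. Third, our hard instances involve interactions among many coordinates, and it would be useful to know whether the factor $m$ is also necessary for pairwise costs such as the barycenter cost.

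\end{document}
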